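# Finite-sample confidence regions and moderate deviations for single-index models under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strzalkowska-Kominiak and Cao proved asymptotic normality for an estimator of the index in a censored conditional distribution single-index model. We strengthen this conclusion in two ways, for finite follow-up and for censoring that is independent of the lifetime given the covariates. First, we construct confidence regions with at least the nominal coverage for every sample size, all covariate values and all censoring times. This requires only that the hazard be nondecreasing in the index, or that its total decrease be below a given bound. Second, assume bounded covariates, Hölder-type regularity, identifiability and nonsingular information. Then the regions agree to first order with the efficient Wald ellipsoid at all error levels $\exp(-o(n))$. Moreover, a single estimator has the efficient normal limit and the corresponding Gaussian moderate deviations, over any prescribed range of vanishing errors. At exponentially small levels, and with a growing bound on the decrease, a likelihood ratio region attains the Kullback–Leibler limit. Matching lower bounds are proved.

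*Keywords:* Bahadur efficiency, conditional hazard, finite-sample inference, moderate deviations, survival analysis

## 1. Motivation and background

A single-index model lets the law of a response depend on many covariates through one linear combination, and leaves the form of this dependence free. In credit risk the response is the time to default and the index is a score. Defaults are censored, some covariates are discrete, and conclusions are often wanted at very high confidence.

Let $Z\ge0$ be the lifetime and $X=(X_1,W')'\in\mathbb R^d$ the covariate vector, with $W\in\mathbb R^p$ and $p=d-1\ge1$. Write $\theta=(1,\beta')'$, where $\beta$ ranges over a compact set $\mathcal B$ containing the true value $\beta_0$. The model says that the law of $Z$ given $X$ depends only on
$$U=\theta_0'X .$$
Follow-up ends by time $1$, so the censoring variable $C$ takes values in $[0,1]$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(Z,C)$ and $\delta=1_{\{Z\le C\}}$.

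Delecroix, Härdle and Hristache [7] treated complete data, and Bouaziz and Lopez [5] censored data. Strzalkowska-Kominiak and Cao [16, Theorem 2] proved that a kernel maximum likelihood estimator is asymptotically normal; see also [17]. Besides conditional independence and smoothness, they assume that $Z$ and $C$ are independent (their A1), that $\mathbb P(Z\le C|X,Z)=\mathbb P(Z\le C|Z)$ (A3), and that $E(X|U,C,Z)=E(X|U)$ (A4). Sun et al. [18] and Zhao, Ma and Lu [22] removed these three restrictions. The estimator in [22] attains the semiparametric efficiency bound, under boundedness conditions and with four derivatives.

These are limit theorems for a fixed law and for errors of order $n^{-1/2}$. They guarantee no coverage at a given sample size, and they do not describe small tail probabilities. The closest finite-sample result we know is that of Xu et al. [21]. For uncensored data they obtain an exact test whose inversion approaches the efficient ellipsoid of an independent-error model. Its exactness rests on Gaussian covariates.

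This paper proves the following.

1. There are regions with coverage at least $1-\alpha$ for every $n$, conditionally on the covariates and censoring times. If the hazard is nondecreasing in the index, no smoothness, moment, positivity or identifiability condition is needed. Nonmonotone hazards are covered up to a chosen bound on their total decrease.
2. Under the regularity conditions B2–B4 below, this guarantee has no first-order cost. The regions are asymptotically the efficient Wald ellipsoid whenever $\log(1/\alpha)=o(n)$.
3. Under the same conditions, and without monotonicity, one estimator satisfies both the efficient central limit theorem and the corresponding moderate deviation principle.
4. When $\alpha\to0$, no valid region is asymptotically smaller than ours. At levels $\alpha=e^{-cn}$ this is proved for a bound on the decrease that tends to infinity. For fixed $\alpha$ the bound may be as large as $n^{1/2-\varepsilon}$, and under conditional coverage the exponent $1/2$ is sharp.

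The efficient score and the efficient normal limit are due to [22]. To our knowledge the remaining statements are new for this model.

Several ideas come from elsewhere. Romano and Wolf [14] combined finite-sample validity with efficiency for the mean of a bounded variable. Gupta, Lee and Price [12] obtained tail bounds with Fisher information constants for a centre of symmetry. We use Cox's partial likelihood [6], stratified on the index as in [10], together with sample splitting [4], split likelihood ratios [20] and worst-case bias allowances [1]. Our martingale comparison is a Cramér-type inequality in the spirit of [11]. Levels are combined as in [9] and [13], and the lower bounds use Bahadur's change of measure [2].

Section 2 introduces the population likelihood and the information matrix. Section 3 defines the procedures, Section 4 states the results and Section 5 concludes. The longer proofs are in the appendices.

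## 2. Theoretical likelihood and information

The basic assumption is the following.

**B1:** $Z$ and $C$ are independent given $X$. Given $X$, the lifetime has hazard rate $\lambda(t,U)$ on $[0,1]$, where $\lambda\ge0$ is measurable and $\int_0^1\lambda(t,u)\,dt<\infty$ for every $u$.

Departure from monotonicity is measured by
$$D(\lambda)=\int_0^1D_t\,dt,\qquad D_t=\sup_{u_0<\dots<u_j}\ \sum_{i=1}^j\{\lambda(t,u_{i-1})-\lambda(t,u_i)\}_+ ,$$
with an upper integral if necessary. Thus $D(\lambda)=0$ when a higher score never means a lower risk. An example is a proportional hazards model with any nondecreasing link.

The next two conditions are used for efficiency but not for coverage. In both, $s\in(0,1]$ is arbitrary and need not be known.

**B2:** $X$ is bounded, and $X_1$ has a bounded conditional density $f(x_1|w)$ given $W=w$. The function $H(t,x_1,w)=f(x_1|w)\,\mathbb P(Y\ge t|X=x)$ satisfies
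$$\sup_w\int_0^1\!\!\int|H(t,x_1+a,w)-H(t,x_1,w)|\,dx_1dt=O(|a|^s).$$

**B3:** On $[0,1]\times\mathbb R$, $\lambda$ is bounded, bounded away from zero and Lipschitz. Its derivative $\dot\lambda=\partial\lambda/\partial u$ is $s$-Hölder in $u$, uniformly in $t$.

Condition B2 allows $W$ to be discrete. It also allows jumps in the covariate density and in the censoring law.

Set $R(t)=1_{\{Y\ge t\}}$ and $M(t)=\delta1_{\{Y\le t\}}-\int_0^tR(v)\lambda(v,U)\,dv$. The expected log-likelihood lost by using $\beta$, with the best possible hazard, is
$$K(\beta)=\inf_{\tilde\lambda>0}E\int_0^1R(t)\Big\{\lambda(t,U)\log\frac{\lambda(t,U)}{\tilde\lambda(t,\theta'X)}-\lambda(t,U)+\tilde\lambda(t,\theta'X)\Big\}dt. \tag{1}$$
Let $\mu(t,u)=E(W|U=u,Y\ge t)$, with value $0$ where nobody is at risk. The efficient score of [22] and its covariance matrix are
$$\psi=\int_0^1\frac{\dot\lambda}{\lambda}(t,U)\,\{W-\mu(t,U)\}\,dM(t),\qquad I=E\int_0^1R\,\frac{\dot\lambda^2}{\lambda}\,(W-\mu)(W-\mu)'\,dt. \tag{2}$$

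**Theorem 1.** *Assume B1–B3.*

a) *$K$ is continuous and nonnegative. It vanishes at $\beta$ exactly when $\lambda(t,U)$ is a function of $(t,\theta'X)$ almost everywhere on $\{Y\ge t\}$.*

b) *Under A4 of [16], $I^{-1}$ is the limiting covariance matrix in [16, Theorem 2], with the first coordinate of $\theta$ fixed at $1$.*

*Proof.* For $j=0,1$ let
$$H_j(t,v)=\int\lambda\big(t,v-(\beta-\beta_0)'w\big)^jH(t,v-\beta'w,w)\,P_W(dw).$$
Pointwise minimization shows that $\tilde\lambda=H_1/H_0$ attains (1). The integrand in (1) is nonnegative and vanishes only where the two hazards agree, which identifies the zeros of $K$. Moreover,
$$K(\beta)=E\int R\lambda\log\lambda\,dt-\iint H_1\log(H_1/H_0)\,dv\,dt .$$
By B2 and B3, $H_0$ and $H_1$ are $L^1$-continuous in $\beta$. The map $(x,y)\mapsto y\log(y/x)$ is Lipschitz on any cone where $y/x$ is bounded away from $0$ and $\infty$. This proves a).

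Under A4 we have $\mu(t,U)=E(W|U)$ on the risk set. Hence
$$\psi=\{W-E(W|U)\}\,\frac{\partial}{\partial u}\Big[\delta\log\lambda(Y,u)-\int_0^Y\lambda(t,u)\,dt\Big]_{u=U}.$$
By [16, Lemma 4], this is the score of the theoretical likelihood used there. By [16, equation (16)], the limiting covariance is the inverse of its covariance matrix. $\square$

## 3. Confidence regions and estimation

Fix a level $\alpha\in(0,1/2]$, a tolerance $V\ge0$ for $D(\lambda)$, and a number $\nu\in(0,1)$. Let $q_\alpha$ satisfy $\mathbb P(\chi_p^2>q_\alpha^2)=\alpha$. Put
$$\ell=\log(e/\alpha),\qquad r=\sqrt{\ell/n},\qquad L=\log(1/r),\qquad \ell^*=2\ell+\log n,\qquad \eta=L^{-4},$$
$$h=r^{2-\nu/2},\qquad m=\lceil nr^{\nu/4}\rceil,\qquad \varrho=r^{1/(2d+6)} .$$
The number $r$ is the order of the radius we aim for. Define $\alpha'$ by
$$\frac{e^{\eta\ell}(\alpha'+e^{-\ell^*})}{1-\sqrt\eta}+2d^2e^{-\ell^*}=\alpha. \tag{3}$$
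If $L<2$, $\ell^*>n/4$, $m>n/4$ or $\alpha'\le0$, the regions below are $\mathcal B$ and the estimator is a fixed point of $\mathcal B$. Otherwise, split the sample into two pilot blocks of size $m$ and a main block of size $n-2m$.

### 3.1. Pilot estimates

Partition $[0,1]\times\mathbb R^d$ into cubes of side $\varrho$. On each cube, let $\hat\lambda$ be the number of failures divided by the total time at risk, both computed from the first pilot block. Use $0/0=0$ and clip the result to $[1/L,L]$. Let
$$\hat G(t,x)=\frac{\hat\lambda(t,x_1+\sqrt\varrho,w)-\hat\lambda(t,x_1,w)}{\sqrt\varrho\,\hat\lambda(t,x_1,w)}\;w ,$$
shrunk radially if necessary so that $|\hat G|\le L$.

### 3.2. Stratified statistics

Take $\beta\in\mathcal B$ and either the main block or the second pilot block. Sort its members into bins $[jh,(j+1)h)$ according to $\theta'X_i$. Let $k=k(\beta)$ be the largest number of members in one bin, and let $g=\lceil2L^2\rceil k$.

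At time $t$, the *guard* consists of the $g$ members at risk with the largest values of $\theta'X_i$. Ties are broken by label, and if fewer than $g$ members are at risk they all belong to the guard. A member at risk is *active* if its bin contains no member of the guard. The failures in the guard will provide an observable bound on the bias caused by binning.

For an active member $i$, set
$$a_i(t)=\hat G(t,X_i)-\overline G_i(t),\qquad c_i(t)=\hat\lambda(t,X_i)/\overline\lambda_i(t)-1,$$
where $\overline G_i(t)$ and $\overline\lambda_i(t)$ are the averages of $\hat G(t,X_j)$ and $\hat\lambda(t,X_j)$ over the members at risk in the bin of $i$. For a member of the guard, set $a_i(t)=0$ and $c_i(t)=-1/2$. For everyone else both weights are zero. Thus $|a_i|\le2L$ and $-1<c_i\le L^2$.

On the main block define
$$S(\beta)=\sum_i\delta_ia_i(Y_i),\qquad Q(\beta)=\sum_i\delta_ia_i(Y_i)a_i(Y_i)',$$
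$$\mathcal L(\beta)=\sum_i\delta_i\log\{1+c_i(Y_i)\}-2L^2kV,\qquad b(\beta)=4L(N_g+\ell^*+kV),$$
where $N_g$ counts the members observed to fail while in the guard. Let $Q_2(\beta)$ be the matrix $Q(\beta)$ computed on the second pilot block. When it is invertible, put
$$\Gamma=\{(n-2m)Q_2(\beta)/m\}^{-1/2},\qquad A=2L\|\Gamma\|,$$
where $\|\cdot\|$ is the operator norm.

### 3.3. The regions

We say that $\beta$ *passes the screen* if
$$\mathcal L(\beta)\le\ell^*+n/L\quad\text{and}\quad|S(\beta)|_\infty\le b(\beta)+4L\sqrt{n\ell^*}. \tag{4}$$
We say that $\beta$ is *testable* if $\Gamma$ exists and
$$\|\Gamma Q(\beta)\Gamma-\mathrm{Id}\|\le\eta/2,\qquad pA(2\ell^*/\eta)^{3/2}\le\eta\ell,\qquad 4pA^2\sqrt{n\ell^*}\le\eta. \tag{5}$$
The region $\mathcal C_\alpha$ consists of the $\beta\in\mathcal B$ that pass the screen and that, if testable, also satisfy
$$|\Gamma S(\beta)|\le\sqrt{1+2\eta}\;q_{\alpha'}+2/L+\|\Gamma\|\,b(\beta). \tag{6}$$

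For exponentially small $\alpha$ we use instead
$$\mathcal C^\sharp_\alpha=\{\beta\in\mathcal B:\mathcal L(\beta)<\log(1/\alpha)\}.$$
For this region, the tuning constants and the default rule after (3) are those of level $1/2$.

### 3.4. The estimators

Let $\hat\beta_\alpha$ minimize $|S(\beta)|$ over the points of $\mathcal B\cap n^{-1}\mathbb Z^p$ that pass the screen. If there are none, take a fixed point of $\mathcal B$.

To remove the dependence on $\alpha$, choose any sequence $\bar\ell_n\to\infty$ with $\bar\ell_n=o(n)$. For $1\le j\le j_n=\lfloor\log_2\bar\ell_n\rfloor$, let $\hat\beta^{(j)}$, $r_j$ and $L_j$ correspond to $\ell=2^j$, with $V=0$ and $\nu=1/2$. Let $\hat\jmath$ be the smallest $j$ such that
$$|\hat\beta^{(i)}-\hat\beta^{(i+1)}|\le r_i/L_i\qquad\text{for all } j\le i<j_n .$$
Set $\hat\beta_n=\hat\beta^{(\hat\jmath)}$.

## 4. Main results

For efficiency we add the usual identifiability conditions.

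**B4:** $\beta_0$ is interior to $\mathcal B$, the matrix $I$ is nonsingular, and $K(\beta)>0$ for $\beta\in\mathcal B\setminus\{\beta_0\}$.

Write $\lambda_i(t)=\lambda(t,U_i)$. The finite-sample guarantee rests on a deterministic inequality.

**Lemma 1.** *Take $\beta=\beta_0$ and fix $t$. Let the vectors $y_i$ vanish for nonactive members, sum to zero in each bin, and have norm at most $y$. Then*
$$\Big|\sum_iy_i\lambda_i(t)\Big|\le yk\Big\{\frac1g\sum_{i\in\mathrm{guard}}\lambda_i(t)+2D_t\Big\}.$$

*Proof.* We may assume that some member is active, so that the guard has exactly $g$ members. Because the $y_i$ sum to zero in a bin, that bin contributes at most $yk$ times the oscillation of $\lambda_i(t)$ over its active members.

Let $j$ belong to the guard. Every active member has index at most $U_j$. The oscillations therefore add up to at most the variation of $\lambda(t,\cdot)$ on $[\min_iU_i,U_j]$. This variation is the net increase plus twice the total decrease. Since $\lambda\ge0$, it is at most $\lambda_j(t)+2D_t$. Now average over $j$. $\square$

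**Theorem 2.** *Assume B1 and $D(\lambda)\le V$. For every $n$, every $\alpha\in(0,1/2]$ and all values of the covariates and censoring times,*
$$\mathbb P(\beta_0\in\mathcal C_\alpha\mid X_i,C_i,\ i\le n)\ge1-\alpha .$$
*The same holds for $\mathcal C_\alpha^\sharp$.*

The benchmarks for size are the ideal efficient estimator and its ellipsoids:
$$T_n=\beta_0+\frac1n\sum_{i=1}^nI^{-1}\psi_i,\qquad\mathcal E(q)=\{\beta:n(\beta-T_n)'I(\beta-T_n)\le q^2\}.$$

**Theorem 3.** *Assume B1–B4. There are positive constants $r_0,\gamma,c$, depending only on the law of the data, $\mathcal B$ and $\nu$, with the following property. Whenever $r\le r_0$ and $V\le r^{\nu-1}$, the following hold with probability at least $1-\alpha^2/n$:*

a) $|\hat\beta_\alpha-T_n|\le r^{1+\gamma}$;

b) $\mathcal E\big((1-c/L)q_\alpha\big)\subset\mathcal C_\alpha\subset\mathcal E\big((1+c/L)q_\alpha\big)$;

c) $\mathcal L(\beta)\ge n\{K(\beta)-r^\gamma\}$ *for all* $\beta\in\mathcal B$.

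**Theorem 4.** *Assume B1–B4.*

a) *We have $\sqrt n(\hat\beta_n-\beta_0)\to\mathcal N(0,I^{-1})$. For some $\gamma>0$, the error of this approximation is $O(n^{-\gamma})$ uniformly over convex sets.*

b) *Let $t_n\to\infty$ with $t_n^2=o(\bar\ell_n)$. For every Borel set $E$, the lower and upper limits of*
$$t_n^{-2}\log\mathbb P\big\{\sqrt n(\hat\beta_n-\beta_0)\in t_nE\big\}$$
*lie between $-\inf_{z\in E^\circ}z'Iz/2$ and $-\inf_{z\in\overline E}z'Iz/2$.*

**Theorem 5.** *Let $\mathcal D_n$ be any confidence regions that have coverage at least $1-\alpha_n$ under every law satisfying B1 and $D(\lambda)\le V_n$. Suppose that the true law satisfies B1–B4.*

a) *If $\alpha_n\to0$, $\log(1/\alpha_n)=o(n)$ and $D(\lambda)\le V_n$, then*
$$\mathbb P\big(\beta_0+n^{-1/2}q_{\alpha_n}z\in\mathcal D_n\big)\to1\qquad\text{whenever } z'Iz<1 .$$

b) *If $n^{-1}\log(1/\alpha_n)\to c\in(0,\infty)$ and $V_n\to\infty$, then $\mathbb P(\beta\in\mathcal D_n)\to1$ for every $\beta\in\mathcal B$ with $K(\beta)<c$.*

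c) *Suppose that the coverage holds conditionally, as in Theorem 2. There is $c_0>0$ such that, if $V_n\ge1/c_0$, then $\mathbb P(\beta\in\mathcal D_n)\ge1-\alpha_n$ for every $\beta\in\mathcal B$ with $|\beta-\beta_0|\le c_0V_n/n$.*

**Remark 1.** By Theorem 1 b), the limit in Theorem 4 a) is that of [16] when A4 holds. Conditions A1, A3 and A4 are not otherwise used. Theorems 3 and 4 require neither monotonicity nor $D(\lambda)\le V$.

**Remark 2.** The theorems cover three ranges of confidence levels.

- For fixed $\alpha$, the region $\mathcal C_\alpha$ is asymptotically the Wald ellipsoid of an efficient estimator.
- If $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$, then $T_n-\beta_0$ is negligible relative to the radius. By Theorem 5 a), every valid region contains each interior point of our rescaled ellipsoid with probability tending to one.
- Let $\alpha_n=e^{-cn}$, $V_n\to\infty$, $V_n=O(n^{1/2-\varepsilon})$ and $\nu<2\varepsilon$. Theorem 3 c), used at level $1/2$, gives $\mathcal C_{\alpha_n}^\sharp\subset\{K<c+o(1)\}$ with probability tending to one. This matches Theorem 5 b).

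**Remark 3.** For fixed $\alpha$, Theorem 3 allows $V=n^{1/2-\varepsilon}$ when $\nu<2\varepsilon$. By Theorem 5 c), a conditionally valid region cannot have radius $O_{\mathbb P}(n^{-1/2})$ around $\beta_0$ if $V/\sqrt n\to\infty$. The need for some restriction on the hazard agrees with the general hardness of conditional independence testing [15].

## 5. Conclusions

In the censored single-index model, guaranteed finite-sample coverage is compatible with first-order efficiency. Monotonicity of the hazard in the score is enough for the guarantee. Under B1–B4, the efficient covariance matrix also governs the moderate deviations of an estimator.

There are limitations. Our estimator differs from the kernel maximum likelihood estimator of [16], and our assumptions do not contain theirs. We allow more general censoring and need fewer derivatives, but we use finite follow-up and, for efficiency, bounded covariates and hazards. The tuning constants were chosen to simplify the proofs, so the regions will be conservative, and often all of $\mathcal B$, at moderate sample sizes. We make no claim about numerical performance or about the best exponent $\gamma$.

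## References

[1] Armstrong, T.B., Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

[2] Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22, 229–252.

[3] Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 385–402.

[4] Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

[5] Bouaziz, O., Lopez, O. (2010). Conditional density estimation in a censored single-index regression model. *Bernoulli* 16, 514–542.

[6] Cox, D.R. (1975). Partial likelihood. *Biometrika* 62, 269–276.

[7] Delecroix, M., Härdle, W., Hristache, M. (2003). Efficient estimation in conditional single-index regression. *J. Multivariate Anal.* 86, 213–226.

[8] Dembo, A., Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

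[9] Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

[10] Ding, K., Kosorok, M.R., Zeng, D. (2013). On the local and stratified likelihood approaches in single-index hazards model. *Commun. Math. Stat.* 1, 115–132.

[11] Grama, I., Haeusler, E. (2000). Large deviations for martingales via Cramér's method. *Stochastic Process. Appl.* 85, 279–293.

[12] Gupta, S., Lee, J.C.H., Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proceedings of the 36th Conference on Learning Theory*.

[13] Lepskii, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

[14] Romano, J.P., Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.

[15] Shah, R.D., Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

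[16] Strzalkowska-Kominiak, E., Cao, R. (2013). Maximum likelihood estimation for conditional distribution single-index models under censoring. *J. Multivariate Anal.* 114, 74–98.

[17] Strzalkowska-Kominiak, E., Cao, R. (2014). Beran-based approach for single-index models under censoring. *Comput. Statist.* 29, 1243–1261.

[18] Sun, Q., Zhu, R., Wang, T., Zeng, D. (2019). Counting process-based dimension reduction methods for censored outcomes. *Biometrika* 106, 181–196.

[19] van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23, 1779–1801.

[20] Wasserman, L., Ramdas, A., Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* 117, 16880–16890.

[21] Xu, J., Jia, Y., Chen, Y., Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

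[22] Zhao, G., Ma, Y., Lu, W. (2022). Efficient estimation for dimension reduction with censored survival data. *Statist. Sinica* 32, 2359–2380. arXiv:1710.05377.

## Appendix A. Proofs of Theorems 2–5

Given all covariates and censoring times, the $M_i$ are martingales without common jumps. For bounded predictable weights $y=(y_i)$ on a block, write
$$M[y]=\sum_i\int_0^1y_i\,dM_i,\qquad\langle y\rangle=\sum_i\int_0^1y_iy_i'R_i\lambda_i\,dt .$$
For scalar weights $y_i>-1$, the stochastic exponential is a nonnegative local martingale. Hence
$$E\Big[\prod_i\{1+y_i(Y_i)\}^{\delta_i}\exp\Big(-\sum_i\int_0^1y_iR_i\lambda_i\,dt\Big)\Big]\le1. \tag{A.1}$$
If $|y_i|\le A$ and $0<z\le n/4$, apply (A.1) to $\pm y_i\sqrt{z/n}/A$. There are at most $n$ jumps, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Markov's inequality gives
$$\mathbb P\big(|M[y]|>2A\sqrt{nz}\big)\le2e^{-z}. \tag{A.2}$$
We also use Bernstein's inequality for martingales [19, Lemma 2.1]: for scalar weights $|y_i|\le A$ and $v,z>0$,
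$$\mathbb P\big(|M[y]|\ge\sqrt{2vz}+2Az,\ \langle y\rangle\le v\big)\le2e^{-z}. \tag{A.3}$$

The next two lemmas are proved in Appendices B and C.

**Lemma 2.** *Let the predictable weights $y_i\in\mathbb R^p$ satisfy $|y_i|\le A$. Let $0<\eta<1$, $z\ge2$ and $A\sqrt{2z/\eta}\le1$. For every $q>0$,*
$$\mathbb P\Big(|M[y]|>\sqrt{1+2\eta}\,q+2\eta^{1/4},\ \|\langle y\rangle-\mathrm{Id}\|\le\eta\Big)\le e^{pA(2z/\eta)^{3/2}}\,\frac{\mathbb P(\chi_p^2>q^2)+e^{-z}}{1-\sqrt\eta}.$$

From now on $\Delta=\beta-\beta_0$. The letter $\gamma$ denotes a positive constant that may decrease from line to line. In particular, powers of $L$ can be absorbed into $r^\gamma$.

**Lemma 3.** *Assume B1–B4, $V\le r^{\nu-1}$ and $r$ small. With probability at least $1-e^{-\ell^*}$, uniformly in $\beta\in\mathcal B$:*

a) $T_n-\beta_0=O(r\sqrt L)$ *and* $b(\beta)=O(nr^{1+\gamma})$;

b) $S(\beta)/n=I(T_n-\beta)+O\{(r+|\Delta|)(r^\gamma+|\Delta|^\gamma)\}$;

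c) *both $Q(\beta)/(n-2m)$ and $Q_2(\beta)/m$ equal $I+O(r^\gamma+|\Delta|^\gamma)$;*

d) $K(\beta)-O(r^\gamma)\le\mathcal L(\beta)/n\le O(r^\gamma+|\Delta|)$.

### Proof of Theorem 2

Condition also on the pilot blocks, and take $\beta=\beta_0$.

Apply Lemma 1 to the weights $c_i$ of the active members, with $y=L^2$. Since $L^2k/g\le1/2$, the weights $-1/2$ of the guard cancel the first term of the bound. Therefore
$$\sum_i\int_0^1c_iR_i\lambda_i\,dt\le2L^2kV .$$
By (A.1), $Ee^{\mathcal L(\beta_0)}\le1$. This proves the claim for $\mathcal C_\alpha^\sharp$. It also shows that the first inequality in (4) fails with probability at most $e^{-\ell^*}$.

Let $\Lambda_g=\int_0^1\sum_{i\in\mathrm{guard}}\lambda_i\,dt$. Apply (A.1) with weight $-1/2$ on the guard and $0$ elsewhere. This gives $\Lambda_g\le2(N_g+\ell^*)$ outside an event of probability $e^{-\ell^*}$. Lemma 1 with $y=2L$ then yields
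$$|S(\beta_0)-M[a]|=\Big|\sum_i\int_0^1a_iR_i\lambda_i\,dt\Big|\le2L(\Lambda_g+2kV)\le b(\beta_0). \tag{A.4}$$
By (A.2), the second inequality in (4) holds outside a further event of probability $2pe^{-\ell^*}$.

The matrix $\Gamma$ and the last two conditions in (5) depend only on the pilot blocks. We may assume that $\Gamma$ exists and that these conditions hold, since otherwise (6) is not imposed. Each entry of $\Gamma Q\Gamma-\langle\Gamma a\rangle$ is a martingale integral with weights bounded by $A^2$. By (A.2), outside an event of probability $2p^2e^{-\ell^*}$,
$$\|\Gamma Q\Gamma-\langle\Gamma a\rangle\|\le2pA^2\sqrt{n\ell^*}\le\eta/2 .$$

Suppose that none of these exceptional events occurs, that $\beta_0$ is testable and that (6) fails. Then $\|\langle\Gamma a\rangle-\mathrm{Id}\|\le\eta$, and (A.4) gives
$$|M[\Gamma a]|>\sqrt{1+2\eta}\,q_{\alpha'}+2\eta^{1/4}.$$
The second condition in (5) implies $A\sqrt{2\ell^*/\eta}\le1$. By Lemma 2 with $z=\ell^*$, the probability of this event is at most the first term in (3). The exceptional events have total probability at most $(2+2p+2p^2)e^{-\ell^*}\le2d^2e^{-\ell^*}$. By (3), the sum is at most $\alpha$. $\square$

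### Proof of Theorem 3

We have $\log n=\log\ell+2L$, so $\ell^*\le5\ell L$ for small $r$. Also $1/n\le r^2$. Equation (3) therefore gives
$$\alpha'=\alpha e^{-\eta\ell}\{1-O(L^{-2})\},\qquad 0\le\log(\alpha/\alpha')=O(\ell/L^2).$$
In particular, the default rule after (3) is not used when $r$ is small. For $\alpha\le1/2$, the quantile $q_\alpha$ has exact order $\sqrt\ell$. The hazard rate of $\chi_p$ at $q\ge q_{1/2}$ is at least a constant times $q$. Hence
$$\sqrt{1+2\eta}\,q_{\alpha'}+2/L=q_\alpha\{1+O(1/L)\}. \tag{A.5}$$

Work on the event of Lemma 3, whose complement has probability at most $e^{-\ell^*}\le\alpha^2/n$. Part c) of the theorem follows from Lemma 3 d).

Fix a small $\varepsilon>0$. By Theorem 1 a) and B4, $K$ is bounded away from zero on $\{\beta\in\mathcal B:|\Delta|\ge\varepsilon\}$. For small $r$, these points violate the first inequality in (4). If $|\Delta|<\varepsilon$ and $\beta$ passes the screen, Lemma 3 a) and b) give
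$$|I\Delta|\le O(rL^{3/2})+O\{|\Delta|(r^\gamma+\varepsilon^\gamma)\}.$$
For small $\varepsilon$ and $r$, it follows that every point passing the screen lies in
$$\mathcal N=\{\beta:|\Delta|\le rL^2\}.$$

For small $r$ we have $\mathcal N\subset\mathcal B$. Uniformly on $\mathcal N$, Lemma 3 gives
$$S(\beta)/n=I(T_n-\beta)+O(r^{1+\gamma}),\qquad\sqrt n\,\Gamma=I^{-1/2}+O(r^\gamma),\qquad\Gamma Q\Gamma=\mathrm{Id}+O(r^\gamma). \tag{A.6}$$
Thus $A=O(L/\sqrt n)$, and so $A(\ell^*/\eta)^{3/2}=O(\ell rL^9)$ and $A^2\sqrt{n\ell^*}=O(rL^3)$. Every point of $\mathcal N$ is therefore testable. Moreover,
$$|\Gamma S(\beta)|=\sqrt n\,|I^{1/2}(T_n-\beta)|+O(\sqrt\ell\,r^\gamma),\qquad\|\Gamma\|b(\beta)=O(\sqrt\ell\,r^\gamma).$$

Every point of $\mathcal E(q_\alpha)$ lies in $\mathcal N$. It passes the screen, because there $|S(\beta)|=O(nr)$ and $\mathcal L(\beta)\le O(nr^\gamma)$. Together with (A.5), this proves b).

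Finally, the grid point nearest to $T_n$ passes the screen and has $|S|/n=O(r^{1+\gamma})$. The same bound then holds at $\hat\beta_\alpha$, and (A.6) gives a). $\square$

### Proof of Theorem 4

Since $\bar\ell_n=o(n)$, Theorem 3 applies at all levels $j\le j_n$ when $n$ is large. Fix $j$. Outside an event of probability $O\{n^{-1}\exp(-2^{j+1})\}$, we have $|\hat\beta^{(i)}-T_n|\le r_i^{1+\gamma}$ for all $i\ge j$. Then $\hat\jmath\le j$, and
$$|\hat\beta_n-T_n|\le r_j^{1+\gamma}+\sum_{i<j}r_i/L_i=O(r_j/L_j), \tag{A.7}$$
with constants independent of $j$.

For $j=1$ the sum is empty. Thus $\sqrt n|\hat\beta_n-T_n|=O(n^{-\gamma})$ with probability $1-O(1/n)$. The vectors $\psi_i$ are bounded, centred and i.i.d. The normal approximation to $\sqrt n(T_n-\beta_0)$ therefore has error $O(n^{-1/2})$ uniformly over convex sets [3]. The $\varepsilon$-neighbourhood of the boundary of a convex set has Gaussian measure $O(\varepsilon)$. This proves a).

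For b), fix $c>0$ and choose $j$ with $ct_n^2\le2^j<2ct_n^2$. This is possible for large $n$, and $L_j\to\infty$. By (A.7), for every $\varepsilon>0$,
$$\limsup_n\ t_n^{-2}\log\mathbb P\big(\sqrt n|\hat\beta_n-T_n|>\varepsilon t_n\big)\le-c .$$
Since $c$ is arbitrary, $\sqrt n(\hat\beta_n-\beta_0)/t_n$ and $\sqrt n(T_n-\beta_0)/t_n$ are exponentially equivalent at speed $t_n^2$. The second sequence satisfies the stated bounds, by the moderate deviation theorem for bounded i.i.d. vectors [8, Theorem 3.7.1]. Exponential equivalence transfers these bounds to the first sequence [8, Theorem 4.2.13]. $\square$

### Proof of Theorem 5

Consider a second law with the same distribution of $(X,C)$, parameter $\beta$ and hazard $\tilde\lambda$, where $D(\tilde\lambda)\le V_n$. Let $\Lambda_n$ be the log-likelihood ratio of the true law to this one. For any $x$,
$$\mathbb P(\beta\notin\mathcal D_n)\le e^x\alpha_n+\mathbb P(\Lambda_n>x). \tag{A.8}$$
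The variable $\Lambda_n$ is a sum of $n$ i.i.d. terms
$$\delta\log(\lambda/\tilde\lambda)(Y)-\int_0^1R(\lambda-\tilde\lambda)\,dt ,$$
whose mean is the expectation in (1).

a) Choose a smooth, compactly supported $\tilde\mu(t,u)$ so close to $\mu$ in mean square on the risk set that $z'\tilde Iz<1$. Here $\tilde I$ is the matrix in (2) with $\tilde\mu$ in place of $\mu$. Take $\Delta=n^{-1/2}q_{\alpha_n}z$, which tends to zero, and
$$\tilde\lambda(t,v)=\lambda\big(t,v-\Delta'\tilde\mu(t,v)\big).$$
For large $n$ the second argument is increasing in $v$, so $D(\tilde\lambda)\le D(\lambda)$. By B3, uniformly,
$$\tilde\lambda(t,\theta'X)=\lambda(t,U)+\dot\lambda(t,U)\,\Delta'\{W-\tilde\mu(t,U)\}+O(|\Delta|^{1+s}).$$
Hence $\Lambda_n$ has mean $q_{\alpha_n}^2\{z'\tilde Iz+o(1)\}/2$ and variance $O(q_{\alpha_n}^2)$. We have $q_{\alpha_n}^2\sim2\log(1/\alpha_n)\to\infty$. Take $x=(1-\varepsilon)\log(1/\alpha_n)$ with $0<\varepsilon<1-z'\tilde Iz$. Both terms in (A.8) then tend to zero.

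b) Approximate the minimizer in (1) by a smooth function that is bounded away from $0$ and $\infty$ and is constant outside a compact set of index values. This gives $\tilde\lambda$ with $D(\tilde\lambda)<\infty$ for which the expectation in (1) is some $c'<c$. Apply (A.8) with $x=n(c+c')/2$, and use the law of large numbers.

c) Fix $\beta$ and condition on the covariates and censoring times. By B2, the values $\theta'X_i$ are almost surely distinct; label them in increasing order. Define $\tilde\lambda(t,\theta'X_i)=\lambda(t,U_i)$, interpolate linearly, and extend by constants. Since $\lambda$ is Lipschitz and $X$ is bounded,
$$D(\tilde\lambda)=O\Big(\sum_i|U_{i+1}-U_i|\Big)=O(1+n|\Delta|).$$
This is at most $V_n$ under the stated conditions, if $c_0$ is small. The pairs $(\beta,\tilde\lambda)$ and $(\beta_0,\lambda)$ give the same conditional law of the data. Conditional coverage for the first pair proves the claim. $\square$

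## Appendix B. Proof of Lemma 2

Let $E=\{x:|x|>\sqrt{1+2\eta}\,q\}$. For $\Sigma\ge\eta\,\mathrm{Id}$ and $\zeta\sim\mathcal N(0,\Sigma)$, define
$$\phi(x,\Sigma)=\mathbb P(x+\zeta\in E)+e^{-z}.$$

Fix a vector $y$ with $0<|y|\le A$. Put $\sigma^2=y'\Sigma^{-1}y\le|y|^2/\eta$, and let $\xi=y'\Sigma^{-1}\zeta/\sigma$, which is standard normal. Differentiating the Gaussian density shows that $F(u)=\phi(x+uy,\Sigma)$ satisfies
$$F'(u)=\sigma\, \mathbb E\big[\xi\,1_E(x+uy+\zeta)\big],\qquad F'''(u)=\sigma^3\,\mathbb E\big[(\xi^3-3\xi)\,1_E(x+uy+\zeta)\big].$$

Let $T=\sqrt{2z}\ge2$. On $\{\xi\le T\}$ we have $\xi^3-3\xi\le T^3$. On $\{\xi>T\}$ both integrands are nonnegative, and
$$\mathbb E[\xi;\,\xi>T]\le e^{-z},\qquad \mathbb E[\xi^3-3\xi;\,\xi>T]=\frac{(T^2-1)e^{-z}}{\sqrt{2\pi}}\le T^3e^{-z}.$$
Hence $F'\le\sigma TF$ and $F'''\le\sigma^3T^3F$. Since $\sigma T\le1$, the first bound gives $F(u)\le eF(0)$ on $[0,1]$. Taylor's formula now yields
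$$\phi(x+y,\Sigma)-\phi-y'\nabla\phi-\tfrac12y'(\nabla^2\phi)y\le\kappa|y|^2\phi,\qquad\kappa=\tfrac12A(2z/\eta)^{3/2}, \tag{B.1}$$
where $\phi$ and its derivatives are evaluated at $(x,\Sigma)$.

Let $M_t$ and $\langle y\rangle_t$ be the integrals defining $M[y]$ and $\langle y\rangle$, taken up to time $t$. Put
$$\tau=1\wedge\inf\{t:\|\langle y\rangle_t\|>1+\eta\},\qquad\Sigma_t=(1+2\eta)\mathrm{Id}-\langle y\rangle_t,\qquad\Phi_t=\phi(M_t,\Sigma_t).$$
By continuity, $\Sigma_t\ge\eta\,\mathrm{Id}$ for $t\le\tau$.

By the heat equation, the derivative of $\phi$ with respect to $\Sigma$ in the direction $yy'$ is $\frac12y'(\nabla^2\phi)y$. The compensator of $\Phi$ therefore has density
$$\sum_iR_i\lambda_i\big\{\phi(M_{t-}+y_i,\Sigma_t)-\phi-y_i'\nabla\phi-\tfrac12y_i'(\nabla^2\phi)y_i\big\}.$$
By (B.1), this is at most $\kappa\Phi_{t-}\,\frac{d}{dt}\mathrm{tr}\langle y\rangle_t$. Thus $\Phi_t\exp(-\kappa\,\mathrm{tr}\langle y\rangle_t)$, stopped at $\tau$, is a nonnegative supermartingale. Since $\mathrm{tr}\langle y\rangle_\tau\le2p$,
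$$\mathbb E\Phi_\tau\le e^{2p\kappa}\Phi_0=e^{2p\kappa}\{\mathbb P(\chi_p^2>q^2)+e^{-z}\}.$$

On the event in the lemma we have $\tau=1$ and $\Sigma_1\le3\eta\,\mathrm{Id}$. Chebyshev's inequality in the direction of $M_1$ gives
$$\Phi_1\ge1-\frac{3\eta}{4\sqrt\eta}\ge1-\sqrt\eta .$$
Markov's inequality completes the proof. $\square$

## Appendix C. Proof of Lemma 3

Every exponential inequality below is used with exponent equal to a large constant times $\ell^*$. Since $\ell^*\ge\log n$, this permits union bounds over polynomially many events, with total failure probability at most $e^{-\ell^*}$.

Let $n'$ denote the size of the block under study, either $m$ or $n-2m$. From $\ell^*\le5\ell L$ we get
$$\ell^*/n=O(r^2L),\qquad\ell^*/(n'h)=O(Lr^{\nu/4}),\qquad h(1+V)=O(r^{1+\nu/2}). \tag{C.1}$$

For a function $F(t,x)$, write
$$\|F\|^2=E\int_0^1R|F(t,X)|^2dt,\qquad\|F\|_1=E\int_0^1R|F(t,X)|\,dt ,$$
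and let $\|F\|_{n'}$ be the empirical version of the first norm. Let $\hat\Pi_\beta$ average a function over the members at risk in each bin, and let $\Pi_\beta$ be the population version. These operators are conditional expectations, so they contract the corresponding norms. Put
$$G^*=(\dot\lambda/\lambda)W,\qquad G^\circ=(\dot\lambda/\lambda)\mu,\qquad a^*=G^*-G^\circ ,$$
with $\lambda$, $\dot\lambda$ and $\mu$ evaluated at $(t,U)$.

**Step 1. The pilot estimates.** Call a cube *light* if its indicator has $\|\cdot\|_1$-norm below $\varrho^{d+2}$. Only $O(\varrho^{-d-1})$ cubes have positive mass, so the light cubes have total mass $O(\varrho)$.

Divide the numerator and denominator of $\hat\lambda$ by $m$. By Hoeffding's inequality, each is within $O(\sqrt{\ell^*/m})\le\sqrt r=\varrho^{d+3}$ of its mean, in every cube. The ratio of the means is an average of $\lambda(t,\theta_0'x)$ over the cube. Hence $\hat\lambda-\lambda=O(\varrho)$ on every cube that is not light.

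By B2, the points whose shift by $\sqrt\varrho$ in $x_1$ lies in a light cube have mass $O(\varrho^{s/2})$. If neither a point nor its shift lies in a light cube, B3 gives $\hat G-G^*=O(\varrho^{s/2})$ there. At all other points the errors are $O(L)$. Thus $\|\hat\lambda-\lambda\|+\|\hat G-G^*\|=O(r^\gamma)$.

From now on, condition on the first pilot block. Hoeffding's inequality gives
$$\|\hat\lambda-\lambda\|_{n'}+\|\hat G-G^*\|_{n'}=O(r^\gamma). \tag{C.2}$$

**Step 2. Averages over bins.** For a fixed bounded $F$ and a bin $J$, let
$$\hat P_JF(t)=\frac1{n'}\sum_iR_i(t)F(t,X_i)1_{\{\theta'X_i\in J\}},$$
and let $P_JF(t)$ be its mean. By B2, each bin has probability $O(h)$, and only $O(1/h)$ bins can be occupied.

Fix $t$, and let $\beta$ range over a $1/n$-net of $\mathcal B$. Bernstein's inequality and (C.1) give
$$|\hat P_JF-P_JF|=O\big(\sqrt{h\ell^*/n'}+\ell^*/n'\big)=O(hr^\gamma).$$
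Moving $\beta$ to a nearest net point affects only the observations in two fixed slabs of width $O(1/n)$ around the ends of $J$. Their empirical frequency is $O(\ell^*/n')$. The bound therefore holds for all $\beta$. The same argument without the factor $R_iF$ gives $k(\beta)=O(n'h)$.

By Fubini's theorem and Markov's inequality, the exceptional values of $t$ have Lebesgue measure at most $1/n$. This costs a factor $n$ in the failure probability. Hence
$$\sup_\beta\sum_J\int_0^1|\hat P_JF-P_JF|\,dt=O(r^\gamma). \tag{C.3}$$

Now
$$\|\hat\Pi_\beta G^*-G^\circ\|_{n'}^2=\sum_J\int_0^1\Big\{\frac{|\hat P_JG^*|^2-2(\hat P_JG^*)'\hat P_JG^\circ}{\hat P_J1}+\hat P_J|G^\circ|^2\Big\}dt .$$
The map $(x,y,z)\mapsto y'z/x$ is Lipschitz on any cone where $|y|$ and $|z|$ are at most a constant times $x$. So (C.3) gives, uniformly in $\beta$,
$$\|\hat\Pi_\beta G^*-G^\circ\|_{n'}^2=\|\Pi_\beta G^*-G^\circ\|^2+O(r^\gamma). \tag{C.4}$$

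**Step 3. Approximation of the weights.** Regard $H$ as a function of $(t,u,w)$, where $u=\theta_0'x$, and let $\bar H=\int H\,dP_W$. Then $G^\circ\bar H=\int G^*H\,dP_W$. Put $\omega=h+|\Delta|$, and for $0<\varepsilon\le1$ let
$$\tilde G=\frac{\int G^*H\,dP_W}{\max(\bar H,\varepsilon)} .$$
We have $\|\tilde G-G^\circ\|_1=O(\varepsilon)$. By B2 and B3, a shift of size $O(\omega)$ in $u$ changes $\tilde G$ and $(G^*-\tilde G)H$ by $O(\omega^s/\varepsilon)$ in $L^1(dt\,du)$, uniformly in $w$.

Since $H$ is bounded, $\tilde G(t,U)$ is within $O(\omega^s/\varepsilon)$, in the norm $\|\cdot\|_1$, of the Lebesgue average of $\tilde G(t,\cdot)$ over the bin containing $\theta'X$. This average is left unchanged by $\Pi_\beta$. Therefore
$$\|\Pi_\beta\tilde G-\tilde G\|_1=O(\omega^s/\varepsilon).$$

Next,
$$\|\Pi_\beta(G^*-\tilde G)\|_1=\sum_J\int_0^1\Big|\int_J\int\{(G^*-\tilde G)H\}(t,v-\Delta'w,w)\,P_W(dw)\,dv\Big|\,dt .$$
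Replacing $\Delta$ by $0$ costs $O(\omega^s/\varepsilon)$. The innermost integral then becomes $(G^\circ-\tilde G)\bar H$, which contributes $O(\varepsilon)$.

Choose $\varepsilon=\min(1,\omega^{s/2})$. All the functions are bounded, so $\|\Pi_\beta G^*-G^\circ\|^2=O(\omega^{s/2})$.

At any time, at most $g+k=O(L^2n'h)$ members at risk are nonactive. For the active members,
$$a-a^*=(1-\hat\Pi_\beta)(\hat G-G^*)-(\hat\Pi_\beta G^*-G^\circ).$$
Combining this with (C.2) and (C.4), we obtain, uniformly in $\beta$,
$$\|a-a^*\|_{n'}=O(r^\gamma+|\Delta|^\gamma). \tag{C.5}$$

**Step 4. Uniform martingale bounds.** Condition on the covariates. The weights and the guard depend on $\beta$ only through the order of the $\theta'X_i$ and their bins. These are determined by the signs of $O(n^2)$ affine functions of $\beta$, so there are $O(n^{2p})$ configurations.

Apply (A.3) to every configuration and to every integer $v$ up to a power of $n$. For each family of weights $y$ used below, all bounded by $O(L^2)$, this gives
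$$M[y]=O\big(\sqrt{n'\ell^*}\,\|y\|_{n'}+L^2\ell^*\big),\quad\text{uniformly in }\beta. \tag{C.6}$$

**Step 5. Parts a) and c).** The bound on $T_n$ follows from Hoeffding's inequality and (C.1).

The compensator of $N_g$ is $O(L^2nh)$. Applying (C.6) to the indicator of the guard gives $N_g=O(L^2nh)$. Hence $b(\beta)=O\{L^3nh(1+V)\}=O(nr^{1+\gamma})$.

On either block, the matrix $Q$ equals $\langle a\rangle+M[aa']$. By (C.6), $M[aa']/n'=O(r^\gamma)$. By (C.5), $(\langle a\rangle-\langle a^*\rangle)/n'=O(r^\gamma+|\Delta|^\gamma)$. By Hoeffding's inequality, $\langle a^*\rangle/n'=I+O(r^\gamma)$. This proves c).

**Step 6. Part b).** On the main block,
$$S(\beta)=\sum_i\psi_i+M[a-a^*]+\sum_i\int_0^1a_iR_i\lambda_i\,dt .$$
The sum of the $\psi_i$ over the pilot blocks is $O(\sqrt{m\ell^*})=O(nr^{1+\gamma})$. So the first term is $nI(T_n-\beta_0)+O(nr^{1+\gamma})$.

By (C.5) and (C.6), the second term is $O\{nr\sqrt L\,(r^\gamma+|\Delta|^\gamma)\}$. Considering $|\Delta|\le\sqrt r$ and $|\Delta|>\sqrt r$ separately shows that this is $O\{n(r+|\Delta|)r^\gamma\}$, with a smaller $\gamma$.

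For the third term, let $v_i$ be the left end of the bin of $i$. Then $v_i-U_i=\Delta'W_i+O(h)$, and B3 gives
$$\lambda_i(t)=\lambda(t,v_i)-\dot\lambda(t,U_i)W_i'\Delta+O(h+|\Delta|^{1+s}).$$
The terms $\lambda(t,v_i)$ contribute nothing, because the $a_i$ sum to zero in each bin. By (C.5) we have $\|a\|_{n'}=O(1)$, so the remainder contributes $O\{n(h+|\Delta|^{1+s})\}$. In the linear term, replacing $a$ by $a^*$ costs $O\{n|\Delta|(r^\gamma+|\Delta|^\gamma)\}$.

Finally, the definition of $\mu$ gives $E\int R\,a^*\dot\lambda W'dt=I$. By Hoeffding's inequality, the linear term with $a^*$ is $-nI\Delta+O(n|\Delta|r^\gamma)$. Adding the three terms proves b).

**Step 7. Part d).** The penalty in $\mathcal L$ is $O(nr^\gamma)$ by (C.1). By (C.6), the sum in $\mathcal L$ differs from its compensator by $O(nr^\gamma)$. In the compensator, we may treat the nonactive members at risk as active at a cost of $O(L^3nh)$. The logarithm is $L$-Lipschitz on $[1/L,\infty)$, so (C.2) lets us replace $\hat\lambda$ by $\lambda$. Thus
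$$\frac{\mathcal L(\beta)}n=\sum_J\int_0^1\Big\{\hat P_J(\lambda\log\lambda)-\hat P_J\lambda\,\log\frac{\hat P_J\lambda}{\hat P_J1}\Big\}dt+O(r^\gamma).$$
By (C.3) and the Lipschitz property used in Theorem 1,
$$\frac{\mathcal L(\beta)}n=E\int_0^1R\,\lambda\log\frac{\lambda}{\Pi_\beta\lambda}\,dt+O(r^\gamma).$$
The expectation is the objective in (1) evaluated at $\tilde\lambda=\Pi_\beta\lambda$, so it is at least $K(\beta)$. It is also $O(h+|\Delta|)$, because $\lambda(t,U)$ varies by $O(h+|\Delta|)$ within a bin. This proves d). $\square$
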